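# Worst-Case Ratios of Greedy Policies in Heterogeneous Asynchronous Multi-player Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In heterogeneous asynchronous multi-player bandits, each player is active with its own probability, and an arm pays only when exactly one of its players is active. Arroues-Paykin, Boursier and Perchet (2026) proved that greedy allocation is an $e^{-q}$-approximation when all activation probabilities are at most $q$. For its descending-order version, DORG, they obtained $1/\sqrt e\approx0.607$ and conjectured that this can be improved. We determine the exact worst-case ratio of greedy for every $q\in(0,1)$:
$$\gamma(q)=\min_{0\le t\le1}\frac{q+(1-q)t}{qe^t+t(1-t)}.$$
We then prove the conjecture by showing that DORG is a $0.9$-approximation. A two-arm example shows that no analysis of DORG can go beyond $0.9319$.

## 1 Introduction

Asynchronous multi-player multi-armed bandits (AMMAB) model devices that share radio channels and transmit only occasionally (Bonnefoi et al., 2017; Dakdouk, 2022; Richard et al., 2024). Several devices can then profitably use one channel, so finding a good allocation is nontrivial even when all parameters are known. This offline problem also matters for learning, since algorithms such as CUCB compete only with the fraction of the optimum that their allocation oracle guarantees (Wang and Chen, 2017).

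Dakdouk (2022) showed that greedy allocation is optimal for identical players, and introduced the descending-order reward greedy (DORG) for heterogeneous ones. Arroues-Paykin, Boursier and Perchet (2026), hereafter ABP, proved that the heterogeneous problem is NP-hard. They also gave the best guarantees we know of for these algorithms: $e^{-q}$ for greedy in any order, which is tight as $q\to1$, and $1/\sqrt e$ for DORG. Their analysis of DORG uses only the order of the players with probability above $1/2$. They conjectured that using the whole order gives more.

**Contributions.** In Section 3, we find the exact ratio $\gamma(q)$ of greedy for every $q$. It follows that sorting only the players above $1/2$ has ratio exactly $\gamma(1/2)\approx0.695$.

In Section 4, we show that the ratio of DORG lies between $0.9$ and $0.9319$. We also show that no deterministic rule placing the sorted players one at a time, without lookahead, reaches $0.943$.

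Our proofs compare players with *sand*, meaning a mass of infinitesimal players. ABP already use sand as a lower bound on the payout of an arm. Infinitesimal jobs are also classical in scheduling (Kawaguchi and Kyan, 1986; see Eberle et al., 2020, for the name). The new ingredient for DORG is an exact formula for the advantage of a player over sand, which turns out to be supermodular.

## 2 Preliminaries and notations

There are $N$ players with activation probabilities $p_i\in(0,1)$, and $K$ arms with means $\theta_1\ge\dots\ge\theta_K>0$. We identify a set $S$ of players with the multiset of their probabilities. We write $S+p$ for $S$ with one more player, and $b^{(n)}$ for $n$ copies of $b$. The *odds* of $p$ are $r(p)=p/(1-p)$. Let
$$m(S)=\sum_{p\in S}p,\qquad l(S)=\sum_{p\in S}r(p),\qquad z(S)=\prod_{p\in S}(1-p).$$
We call $m(S)$ the mass and $l(S)$ the load, and say that $S$ is *saturated* if $l(S)\ge1$.

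Exactly one player of $S$ is active with probability $f(S)=l(S)z(S)$. An allocation is a family of disjoint sets $T_1,\dots,T_K$ of players, and its payout is $\sum_k\theta_kf(T_k)$. The largest payout is denoted by OPT.

With $\Delta(S)=(1-l(S))z(S)$, we have
$$f(S+p)=f(S)+p\Delta(S),\qquad \Delta(S+p)=(1-p)\Delta(S)-pz(S).\tag{1}$$
Clearly $f(S)\le m(S)$. Since $f$ is affine in each probability, a set with entries at most $q$ satisfies $f(S)\le\max_n nq(1-q)^{n-1}$. In particular,
$$f(S)\le q\ \text{ if }q\ge\tfrac12,\qquad f(S)\le2q(1-q)\ \text{ if }\tfrac13\le q\le\tfrac12.\tag{2}$$

*Greedy* processes players $1,\dots,N$ in turn. It puts each on an arm with the largest current *index* $\theta_k\Delta(S_k)$, and discards the player if no index is positive. Ties are broken arbitrarily. *DORG* is the case $p_1\ge\dots\ge p_N$. We write $S_1,\dots,S_K$ for the output and ALG for its payout.

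The *level* $\lambda_i$ is the positive part of the largest index just before player $i$ is processed. The *final level* $x$ is the same quantity at the end. By (1),
$$\lambda_1\ge\dots\ge\lambda_N\ge x,\qquad \theta_k\Delta(S_k)\le x,\qquad\theta_kf(S_k)=\sum_{i\in S_k}\lambda_ip_i.$$
If player $i$ is discarded, then $\lambda_i=x=0$.

## 3 Exact approximation ratio of greedy

**Theorem 1.** *Let $q\in(0,1)$. Over all instances with $\max_ip_i\le q$ and all orders of the players, the infimum of $\mathrm{ALG}/\mathrm{OPT}$ is*
$$\gamma(q)=\min_{0\le t\le1}\frac{q+(1-q)t}{qe^t+t(1-t)}.$$

| $q$ | 0.1 | 0.25 | 0.5 | 0.75 |
|---|---|---|---|---|
| Guarantee $e^{-q}$ of ABP | 0.905 | 0.779 | 0.607 | 0.472 |
| Exact ratio $\gamma(q)$ | 0.945 | 0.859 | 0.695 | 0.491 |

**Proof of the upper bound.** As in the tight example of ABP, the most active player arrives last. We add many arms on which the optimum can reuse the small players.

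Fix $t\in(0,1)$ and let $\xi=(1-t)e^{-t}$. Take one arm of mean $1$ and $n$ arms of mean $\xi$. First $n$ players of odds $t/n$ arrive, and then one player of probability $q$.

After $j\le n$ small players, the first arm has index $(1-jt/n)(1+t/n)^{-j}>\xi$. Greedy therefore puts everyone there, and $\mathrm{ALG}\to te^{-t}+\xi q$ as $n\to\infty$. Giving the first arm to the last player, and one other arm to each small player, yields $q+\xi t$ in the limit. The quotient is the expression defining $\gamma(q)$, and we take the infimum over $t$. ∎

**Sketch of proof of the lower bound.** We charge a player of probability $p$ the price $x\min\{p,\gamma(q)r(p)\}$. On each arm, greedy's payout minus its charges is at least $\gamma(q)$ times the payout of any other set minus that set's charges. Summing over the arms eliminates the charges. Appendix A gives the full proof.

The next reduction is due to ABP (Appendix G). We include its short proof.

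**Lemma 2.** *Suppose that $p_1=\max_ip_i>1/2$. Then greedy and some optimal allocation both put player $1$ alone on a best arm.*

**Proof.** Greedy puts player $1$ on a best arm, whose index becomes negative. By (2), every set has $f\le p_1$. If an optimal allocation uses player $1$, we can therefore remove its companions and exchange the contents of its arm with those of the best arm. Otherwise, we replace the contents of the best arm by player $1$. Neither operation lowers the payout. ∎

Deleting this player and this arm repeatedly, and applying Theorem 1 to what remains, gives the following.

**Corollary 3.** *If greedy first takes the players above $1/2$ in decreasing order, and then the others in arbitrary order, its worst-case ratio is exactly $\gamma(1/2)\approx0.695$.*

Any better guarantee for DORG must therefore use the order of the less active players.

## 4 Approximation bounds for DORG

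**Theorem 4.** *The worst-case ratio $\rho$ of DORG satisfies*
$$\frac9{10}\ \le\ \rho\ \le\ \frac{\exp\bigl(1+e-\sqrt{e^2+2}\bigr)}{\sqrt{e^2+2}-1}=0.9318\ldots$$

Adding sand of mass $\sigma$ to a set $S$ gives the success probability
$$f(S;\sigma)=z(S)\,(l(S)+\sigma)\,e^{-\sigma}.$$
Players of probability $\varepsilon$ approximate this uniformly in $\sigma$ as $\varepsilon\to0$. For a single player $p\le1/2$, write
$$h(p,\sigma)=\bigl(p+(1-p)\sigma\bigr)e^{-\sigma}.$$
This is largest at $\sigma=1-r(p)$, where it equals $(1-p)e^{r(p)-1}$.

### 4.1 A two-arm example

**Proof of the upper bound in Theorem 4.** Let $a\in(1/3,1/2)$ and $r=r(a)$. Take two arms of means $1$ and $1-2a+\varepsilon$, two players of probability $a$, and $\lceil2/\varepsilon\rceil$ players of probability $\varepsilon$.

DORG separates the two large players and then saturates both arms with small ones. Another allocation puts both large players on the first arm and $\lfloor1/\varepsilon\rfloor$ small players on the second. Letting $\varepsilon\to0$,
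$$\rho\le\frac{(2-2a)(1-a)e^{r-1}}{2a(1-a)+(1-2a)/e}=\frac{2e^r}{1+2er-r^2}.$$
Choose $r=1+e-\sqrt{e^2+2}$, which corresponds to $a\approx0.395$. The last denominator then equals $2(e-r)$, which gives the bound. ∎

The same construction limits every replacement of the greedy index, in the spirit of the priority algorithms of Borodin et al. (2003).

**Proposition 5.** *Consider a deterministic algorithm that knows the means and receives the players in decreasing order. If it must irrevocably place or discard each player without any information on later ones, its worst-case ratio is below $0.943$.*

**Proof.** Take means $1$ and $3/11$, and present two players of probability $2/5$. If the algorithm does not put one on each arm, stop. Its ratio is then at most $(12/25)/(28/55)=33/35<0.943$.

Otherwise, continue with small players as above. In the limit, its ratio is at most
$$\frac{\frac{14}{11}\cdot\frac35e^{-1/3}}{\frac{12}{25}+\frac3{11e}}<0.943.\qquad∎$$

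### 4.2 The $9/10$ guarantee

By Lemma 2, we may assume that all players are at most $1/2$. We charge mass at the final level $x$ and let every arm buy sand at this price:
$$g_\theta(S)=\max_{\sigma\ge0}\bigl[\theta f(S;\sigma)-x\,(m(S)+\sigma)\bigr].$$
The *premium* of a player $p$ at level $d$ is
$$\pi(d,p)=g_d(\{p\})-g_d(\emptyset)\quad\text{if }d>x,\qquad \pi(d,p)=0\quad\text{if }d\le x.$$
We also define
$$\psi(p)=(1-p)e^{r(p)-1}-e^{-1},\qquad\text{so that}\qquad\psi'(p)=r(p)e^{r(p)-1}.$$
A function $F$ is *supermodular* if $F(d',p)-F(d,p)$ is nondecreasing in $p$ whenever $d'\ge d$.

**Lemma 6.**

1. *If $d=\theta\Delta(S)$ is positive and at least $x$, then $g_\theta(S+p)-g_\theta(S)\ge\pi(d,p)$.*
2. *The function $\pi(d,p)-(d-x)_+\psi(p)$ is supermodular on $[0,\infty)\times[0,\frac12]$.*

The proof is in Appendix B. Part 1 says that a player earns at least the premium it would earn on an empty arm with the same index. By part 2, DORG matches players to its levels in the best possible way.

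We will use this to account for the two largest players on each arm of an optimal allocation. One difficulty is that a large first player lowers the level of DORG's second position on that arm. To compensate, we set aside part of the first player's premium, using
$$\delta(p)=\tfrac3{40}\bigl(p-\tfrac13\bigr)_+.$$
Since $\psi'$ is increasing and $\psi'(1/3)>0.3$, the function $\psi-\delta$ is nondecreasing. The next lemma concerns a single arm and is proved in Appendix C.

**Lemma 7.** *Let $n\ge1$ and $0<b\le p\le1/2$, with $b\le1/3$ if $n\ge2$. There are $\sigma\ge0$ and $c\in[0,1/40]$ such that $c\le\psi(b)-\delta(b)$, $\ \sigma+c\le nb$, and*
$$h(p,\sigma)+\frac c3-\delta(p)\ge\frac9{10}f(\{p,b^{(n)}\}).$$

**Proof of the lower bound in Theorem 4.** Let $T_1,\dots,T_K$ be an optimal allocation. Let $p_k^*\ge b_k$ be the two largest entries of $T_k$, taken to be $0$ when absent.

*Step 1: decomposing the payout of DORG.* We have
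$$\theta_k\,\partial_\sigma f(S_k;\sigma)=\theta_kz(S_k)(1-l(S_k)-\sigma)e^{-\sigma}\le x,$$
so the maximum defining $g_{\theta_k}(S_k)$ is attained at $\sigma=0$. Recall that $x=0$ if any player is discarded. Adding the players one at a time and using Lemma 6(1), we obtain
$$\mathrm{ALG}-x\sum_ip_i=\sum_kg_{\theta_k}(S_k)\ge\sum_kg_{\theta_k}(\emptyset)+\sum_i\pi(\lambda_i,p_i).\tag{3}$$

*Step 2: rearranging the premiums.* Let $\tilde\pi(d,p)=\pi(d,p)-(d-x)_+\delta(p)$. It is supermodular, by Lemma 6(2) and the monotonicity of $\psi-\delta$. The function in Lemma 6(2) vanishes when $d=0$ or $p=0$, so it is nonnegative. Hence
$$\tilde\pi(d,p)\ge(d-x)_+\bigl(\psi(p)-\delta(p)\bigr)\ge0.\tag{4}$$

Both $(\lambda_i)$ and $(p_i)$ are nonincreasing. Undoing an inversion in a matching of levels to players cannot decrease its total $\tilde\pi$-value; this is the classical rearrangement argument (Lorentz, 1953). Thus $\sum_i\tilde\pi(\lambda_i,p_i)$ is at least the value of any perfect matching, and by (4), of any partial matching.

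An arm with $\theta_k>x$ receives a first player $a_k$, at level $\theta_k$. If $\theta_k(1-2a_k)>x$, it also receives a second player, at that level. Match these levels to $p_k^*$ and $b_k$ respectively. Missing levels and missing players contribute zero, so
$$\sum_i\pi(\lambda_i,p_i)\ge\sum_{k:\theta_k>x}\Bigl[(\theta_k-x)\delta(a_k)+\tilde\pi(\theta_k,p_k^*)+\tilde\pi\bigl(\theta_k(1-2a_k),b_k\bigr)\Bigr].$$
Together with (3), (4) and $g_\theta(\emptyset)\ge0$, this gives
$$\mathrm{ALG}\ge x\sum_ip_i+\sum_kE_k.$$
Here $E_k=0$ if $\theta_k\le x$, and otherwise
$$E_k=g_{\theta_k}(\{p_k^*\})+(\theta_k-x)\bigl(\delta(a_k)-\delta(p_k^*)\bigr)+\bigl(\theta_k(1-2a_k)-x\bigr)_+\bigl(\psi(b_k)-\delta(b_k)\bigr).$$

*Step 3: comparing on one arm.* Since $\sum_km(T_k)\le\sum_ip_i$, it suffices to prove
$$E_k\ge\tfrac9{10}\theta_kf(T_k)-x\,m(T_k).\tag{5}$$
For $\theta_k\le x$, this follows from $f\le m$. Otherwise, divide $\theta_k$ and $x$ by $\theta_k$, so that $\theta_k=1>x$. Write $a,p,b,T,E$ for $a_k,p_k^*,b_k,T_k,E_k$.

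For every $c\in[0,1/40]$,
$$(1-x)\delta(a)+c(1-2a-x)_+\ge c\bigl(\tfrac13-x\bigr).$$
This is trivial for $x\ge1/3$. For $x<1/3$, it follows from $(1-x)\delta(a)\ge2c(a-1/3)$. Hence, if also $c\le\psi(b)-\delta(b)$, then for every $\sigma\ge0$,
$$E\ge h(p,\sigma)+\frac c3-\delta(p)-x(p+\sigma+c).\tag{6}$$

If $|T|\le1$, take $\sigma=c=0$ and use $\delta(p)\le p/10$ to get (5).

Otherwise, note that the right side of (5) is affine in each entry of $T$. Without decreasing it, we can move every entry other than the top two to $0$ or $b$. Then $T=\{p,b^{(n)}\}$ with $n\ge1$. If $b>1/3$, the pair $\{p,b\}$ is already saturated, so by (1) we can also delete the other copies of $b$. Lemma 7 and (6) now give (5). ∎

## 5 Conclusion

The worst-case ratio of greedy is now known for every bound $q$ on the activation probabilities. For DORG, the worst-case loss is between $6.8\%$ and $10\%$, where the earlier analysis allowed $39\%$. In particular, the CUCB guarantee discussed by ABP holds against $90\%$ of the optimal payout, with no change to the algorithm.

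We have not determined the exact ratio of DORG. We conjecture that the example of Section 4.1 is the worst case.

## AI Disclosure

This paper, including its proofs, was produced by an LLM (Claude). The numerical evaluations have not been checked by software.

# Appendix

## A Proof of the lower bound in Theorem 1

Set
$$\alpha=\gamma(q),\qquad\omega(p)=\min\{p,\alpha r(p)\},\qquad\omega(T)=\sum_{p\in T}\omega(p),\qquad B(t)=t(1-\alpha+\alpha t).$$
For $p\in[0,1)$ and $t\in[0,1]$, the arithmetic-geometric inequality gives
$$pe^t-r(p)=e^t+1-(1-p)e^t-\frac1{1-p}\le(e^{t/2}-1)^2\le t^2.\tag{7}$$
With $p=q$, this yields $qe^t+t(1-t)\le r(q)+t$, and hence $\alpha\ge1-q$. Taking $t=q$ in the definition of $\gamma$ gives
$$\alpha\le\frac{2-q}{e^q+1-q}<1.\tag{8}$$
Thus $\omega(p)\ge\alpha p$ for all $p$, and $\omega(p)=p$ on the nonempty interval $[1-\alpha,q]$.

**Lemma 8.** *For every multiset $T$ with entries at most $q$ and every $t\in[0,1]$,*
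$$\alpha e^tf(T)\le(1-t)\,\omega(T)+B(t).\tag{9}$$

**Proof.** The empty set is immediate.

*Singletons.* For $T=\{q\}$, (9) follows from the definition of $\alpha$. For $T=\{p\}$ with $p\in[1-\alpha,q]$, interpolate linearly between $0$ and $q$. For $p<1-\alpha$, we have $\omega(p)=\alpha r(p)<1-\alpha$, so (7) gives
$$\alpha pe^t\le\omega(p)+\alpha t^2\le(1-t)\omega(p)+B(t).$$

*The case $q\le2/5$.* Let $w(p)=-\ln(1-p)$. The function
$$\eta(p)=\frac{w(p)}{r(p)}=1-\sum_{j\ge1}\frac{p^j}{j(j+1)}$$
is decreasing. Write $\eta(q)=1-q/2-Cq^2$. The coefficient $C$ increases with $q$ and is below $0.212$ at $q=2/5$, so $\eta(q)\ge1-0.6q$. Using $e^q+1-q\ge2+q^2/2+q^3/6$, we get
$$\eta(q)(e^q+1-q)\ge2-q+q^2\Bigl[(1-0.6q)\bigl(\tfrac12+\tfrac q6\bigr)-0.424\Bigr]\ge2-q.$$
By (8), $\alpha\le\eta(q)$. Therefore $\alpha r(p)\le w(p)$ for all $p\le q$.

By continuity we may assume $t>0$. Let $W=\sum_{p\in T}w(p)$ and $\beta=t/W$. For $p\in T$, consider the concave function
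$$G_p(s)=(1-\beta s)\,\omega(p)+\beta w(p)(1-\alpha+\alpha\beta s)-\alpha r(p)e^{(\beta-1)s}.$$
The singleton case, with parameter $\beta w(p)\le t$, says that $G_p(w(p))\ge0$. Since $e^{1-1/\beta}\le\beta$, we also have
$$G_p(1/\beta)\ge\beta\bigl(w(p)-\alpha r(p)\bigr)\ge0.$$
As $w(p)\le W\le1/\beta$, concavity gives $G_p(W)\ge0$. Summing over $p\in T$ yields (9), because $f(T)=e^{-W}\sum_{p\in T}r(p)$.

*The case $q>2/5$.* Both $\omega$ and $\ln(1+r)$ are concave functions of the odds $r$. Moving odds from a smaller player to a larger one therefore cannot decrease $f$ or increase $\omega$. So we may assume that at most one entry of $T$ differs from $q$.

If $q\ge1/2$ and $T$ contains $q$, then by (2) we can delete all other entries. Only singletons remain in that case. If $2/5<q<1/2$, the same argument leaves only singletons and pairs $T=\{q,p\}$.

For these pairs we need three estimates on $\alpha$. Taking tangents at $q=0.4$ to a concave and a convex function,
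$$2e\,q(1-q)(2-q)\le2.088+0.44(q-0.4)\le2.091+0.49(q-0.4)\le e^q+1-q.$$
With (8), this gives
$$2e\,\alpha q(1-q)\le1,\qquad\alpha\le0.77,\qquad e\,\alpha\,\frac{1+q}3\le0.98.\tag{10}$$
We also have $\alpha\ge2/3$. Indeed, the inequality $2(qe^t+t(1-t))\le3(q+(1-q)t)$ is affine in $q$ and clear at $q=0$. At $q=1/2$, it follows from $e^t\le1+t+\frac34t^2$.

If $t\le0.6$, then $(1-2q)e^t\le1-t$. Since $f(\{q,p\})=q+p(1-2q)$ and $\omega(p)\ge\alpha p$, inequality (9) for $\{q\}$ implies it for $\{q,p\}$.

Otherwise, put $s=1-t<0.4$. Inequality (9) reads
$$\alpha e^{1-s}\bigl(q+p(1-2q)\bigr)+\alpha s(1-s)-s\,\omega(p)\le1-(1-q)s.\tag{11}$$
We check two values of $p$, using (10) and $e^{-s}\le1-s+s^2/2$.

- For $p=q$, the left side minus the right side is at most $s\,[s/2+\alpha(1-s)-2q]\le0$.
- For $p=1/3$, with $\omega(p)$ replaced by $\alpha/3$, this difference is at most
$$0.98\bigl(1-s+\tfrac{s^2}2\bigr)+0.77s\bigl(\tfrac23-s\bigr)-1+0.6s\le-0.02+0.14s-0.28s^2<0.$$

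Inequality (11) also holds at $p=0$. For $p\le1/3$, interpolate between $0$ and $1/3$ and use $\omega(p)\ge\alpha p$. For $p\ge1/3$, we have $\omega(p)=p$ because $\alpha\ge2/3$, and we interpolate between $0$ and $q$. ∎

**Lemma 9.** *For every arm $k$ and every multiset $T$ with entries at most $q$,*
$$\theta_kf(S_k)-x\,\omega(S_k)\ge\alpha\theta_kf(T)-x\,\omega(T).$$

**Proof.** The left side equals $\sum_{i\in S_k}(\lambda_ip_i-x\omega(p_i))$, which is nonnegative. If $\theta_k\le x$, the right side is at most $\alpha(\theta_k-x)m(T)\le0$, and we are done.

Otherwise, rescale so that $\theta_k=1>x$, and write $x=(1-t)e^{-t}$ with $t\in(0,1]$. By Lemma 8, the right side is at most $e^{-t}B(t)=t(e^{-t}-\alpha x)$.

The set $S_k$ is nonempty. Write $S_k=R+p$, where $p$ is its last player. Since $\Delta(R)\ge x\ge\Delta(R+p)$, there is $p'\in[0,p]$ such that $S'=R+p'$ has $\Delta(S')=x$. By (1), $x\le(1-p')\Delta(R)$. Moreover,
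$$\omega(p)-\alpha r(p')\le\frac{p-p'}{1-p'}.$$
Indeed, if $\alpha\le1-p$, the left side is $\frac{\alpha(p-p')}{(1-p)(1-p')}$. Otherwise it is at most $p-(1-p)r(p')$, which equals the right side.

Consequently,
$$f(S_k)-f(S')=(p-p')\Delta(R)\ge x\bigl(\omega(p)-\alpha r(p')\bigr).$$
Since $\omega(R)\le\alpha l(R)$, it follows that
$$f(S_k)-x\,\omega(S_k)\ge l(S')\bigl(z(S')-\alpha x\bigr).$$

Write $l=l(S')\le1$ and $z=z(S')\ge e^{-l}$. From $x=(1-l)z\ge(1-l)e^{-l}$ we get $l\ge t$. If $x>0$, then $z=x/(1-l)\ge e^{-t}$. If $x=0$, then $l=t=1$, and again $z\ge e^{-t}$. In both cases, $l(z-\alpha x)\ge t(e^{-t}-\alpha x)$. ∎

Sum Lemma 9 over the sets of an optimal allocation. Either $x=0$, or greedy uses every player, so greedy's total charge is at least that of the optimum. This gives $\mathrm{ALG}\ge\alpha\,\mathrm{OPT}$ and completes the proof of Theorem 1.

## B Proof of Lemma 6

**Part 1.** Let $l=l(S)<1$ and $\tau=\theta z(S)e^l$. Put $s=l+\sigma$ and $D(s)=\tau(1-s)e^{-s}$. Then $D(l)=d\le\tau$, and
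$$\theta\,\partial_\sigma f(S;\sigma)=D(s),\qquad\theta f(S+p;\sigma)=\theta f(S;\sigma)+pD(s).$$

For $u\in[0,\tau]$, let $s_\tau(u)\in[0,1]$ solve $D(s)=u$. It is nonincreasing in $u$ and nondecreasing in $\tau$. The objective defining $g_\theta(S)$ is maximal at $s=s_\tau(x)$. At that point, the objective defining $g_\theta(S+p)$ takes the same value.

The derivative of the latter objective is
$$D(s)-x+pD'(s)=(1-p)D(s)-p\tau e^{-s}-x.$$
It is nonpositive for $s\ge s_\tau(x)$. For $s=s_\tau(u)$ with $u\in(x,d]$, it equals $|D'(s)|\,(c_\tau(u)-p)$, where
$$c_\tau(u)=\Bigl(1-\frac xu\Bigr)\frac{1-s_\tau(u)}{2-s_\tau(u)}.$$
This function increases with $u$, so the derivative changes sign at most once. Integrating it from the maximizer to $s_\tau(x)$ gives
$$g_\theta(S+p)-g_\theta(S)=\int_x^d\bigl(p-c_\tau(u)\bigr)_+\,du.\tag{12}$$
An empty arm of mean $d$ corresponds to $\tau=d$. Since $c_\tau(u)$ is nonincreasing in $\tau$, and $\tau\ge d$, part 1 follows.

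**Part 2.** Fix $p\in(0,1/2)$, and let $r=r(p)$ and $d>x$. By (12), $\partial_p\pi(d,p)=y-x$, where $y$ is the largest $u\in(x,d]$ with $c_d(u)\le p$. We show that $\partial_dy\ge\psi'(p)$.

If $d(1-2p)\le x$, then $y=d$, and $\partial_dy=1\ge\psi'(p)$.

Otherwise, let $s=s_d(y)$ and $Z=de^{-s}$. The equation $c_d(y)=p$ becomes $(1-p)Z(1-r-s)=x$. With $v=x/((1-p)Z)\ge0$, we thus have
$$y=rZ+\frac x{1-p},\qquad d=Ze^{1-r-v}.$$
Differentiating both expressions in $Z$ gives
$$\partial_dy=re^{r-1}\,\frac{e^v}{1+v}\ge\psi'(p).$$

The two formulas for $y$ agree where the regimes meet, and $y\to x$ as $d\downarrow x$. Hence $\partial_p\pi(d,p)-(d-x)_+\psi'(p)$ is nondecreasing in $d$ on $[0,\infty)$. Integrating in $p$ proves part 2. ∎

## C Proof of Lemma 7

Write
$$\Phi(p)=h(p,\sigma)+\frac c3-\delta(p)-\frac9{10}f(\{p,b^{(n)}\}).$$
We first choose $\sigma$ and $c$ so that $\Phi(b)\ge0$, and then increase $p$.

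**Step 1: the ratio when $c=0$.** Let $r=r(b)$ and
$$R_n(b)=\frac{h\bigl(b,\min\{nb,1-r\}\bigr)}{f(b^{(n+1)})}=
\begin{cases}\dfrac{e^{-nb}(n+1-nb)}{(n+1)(1-b)^n}&\text{if }nb+r\le1,\\[3mm]\dfrac{e^{r-1}(1+r)^n}{(n+1)r}&\text{if }nb+r\ge1.\end{cases}$$
The logarithmic derivative of the first expression in $b$ is $n(nb+r-1)/(n+1-nb)$. That of the second in $r$ is $(nb+r-1)/r$. Hence $R_n$ decreases until $nb+r=1$, equivalently $r^2+nr=1$, and increases afterwards. Evaluating at $r=(\sqrt5-1)/2$ and $r=\sqrt2-1$ gives
$$\min R_1>0.8934,\qquad\min R_2>0.8959.$$

For $n\ge3$, the minimizer has $r<0.303$, so $v=r(1-r)<0.212$. Using $(n+1)r=1+v$ and $\ln(1+r)\ge2r/(2+r)$, we get
$$\ln\min R_n\ge\frac v{2+r}-\ln(1+v)\ge\frac{3v}7-\ln(1+v)>-0.102>\ln0.9.$$

**Step 2: the case $p=b$.** We have $R_1(0.29)>0.901$ and $R_2(0.23)>0.901$, and both points precede the respective minima. So $c=0$ and $\sigma=\min\{nb,1-r\}$ work except in three ranges. Two of them are the following.

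| $n$ | range $[b_0,\frac13]$ of $b$ | $c$ | $\psi(b_0)$ | $\partial_\sigma h(b_0,nb_0-c)$ |
|---|---|---|---|---|
| 1 | $[0.29,\frac13]$ | $1/40$ | $>0.025$ | $<0.18$ |
| 2 | $[0.23,\frac13]$ | $1/80$ | $>0.013$ | $<0.13$ |

In both, $c\le\psi(b)-\delta(b)$, and we take $\sigma=\min\{nb-c,1-r\}$. The positive part of
$$\partial_\sigma h(b,\sigma)=\bigl(1-2b-(1-b)\sigma\bigr)e^{-\sigma}$$
is nonincreasing in $b$ and in $\sigma\in[0,1]$. Compared with Step 1, $h$ therefore loses at most $c$ times the bound in the last column. Since $f(b^{(n+1)})\le4/9$ in both ranges,
$$\Phi(b)\ge\tfrac1{40}\bigl(\tfrac13-0.18\bigr)-\tfrac49(0.0066)>0\qquad(n=1),$$
$$\Phi(b)\ge\tfrac1{80}\bigl(\tfrac13-0.13\bigr)-\tfrac49(0.0041)>0\qquad(n=2).$$

The third range is $n=1$ and $b\ge1/3$. Take $c=1/40$, which is allowed because $\psi-\delta$ is nondecreasing, and $\sigma=0.308$. Then $\sigma+c<b$, and
$$\Phi(b)\ge1.8b^2-1.3665b+0.2596>0,$$
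because the discriminant is negative.

**Step 3: the case $p>b$.** Every choice above has $\sigma\le\min\{nb,1\}$. For $p<1/3$, it follows that
$$\Phi'(p)=(1-\sigma)e^{-\sigma}-0.9\,(1-nr)(1-b)^n\ge0.$$
Thus $\Phi\ge0$ on $[b,p_0]$, where $p_0=\max\{b,1/3\}$.

For $p\ge p_0$, replace $\sigma$ by $\min\{\sigma,1/2\}$. This does not decrease $h(p_0,\sigma)$, since $1-r(p_0)\le1/2$. As $\Phi$ is affine on $[p_0,1/2]$, it remains to check $p=1/2$. With $X$ binomial of parameters $n$ and $b$,
$$2\Phi(1/2)\ge(1+\sigma)e^{-\sigma}-0.9\,\mathbb P(X\le1)-0.025.$$
If $\sigma\le0.44$, the first term exceeds $0.927$ and we are done.

Otherwise $n\ge2$, since our choices for $n=1$ have $\sigma\le1/3$. Using $b\ge\sigma/n$ and $\sigma\le1/2$,
$$\mathbb P(X\ge2)\ge\binom n2\Bigl(\frac\sigma n\Bigr)^2\Bigl(1-\frac\sigma n\Bigr)^{n-2}\ge\frac{\sigma^2(1-\sigma)}4>0.024.$$
Hence $2\Phi(1/2)\ge0.909-0.9\cdot0.976-0.025>0$. ∎
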